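# The Cost of Making FastMap Contractive

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity query that is filtered through a contractive embedding loses no answers. FastMap reproduces $k$-dimensional Euclidean data exactly from $O(k)$ distance computations per object, but on other metrics it need not be contractive. We ask how much of its accuracy on Euclidean data can be kept by a procedure that sees the metric as a black box, must be contractive on every metric, and may compute $m$ distances per object on average. Only distance computations are counted. For an absolute constant $B$ and $k^B\le m\le 2^{k/B}$, we show that the best worst-case distortion on finite subsets of $\mathbf R^k$ is $(k/\log m)^{3/4}$, up to a factor of $O(\log^{1/4}(k/\log m))$. The lower bound uses data sets of size exponential in $k$. It holds for adaptive randomized procedures that may err, and for any target space. The upper bound is attained by FastMap itself, followed by a check of selected distances and a rescaling. In particular, with a sufficiently large polynomial number of distance computations per object, the optimal exponent of the dimension is $3/4$.

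## 1 Introduction

When distances between database objects are expensive to compute, it is common to map the objects to vectors and to discard most candidates for a query by comparing the vectors. Such a filter is useful when the distances between vectors are not much smaller than the true distances. It is reliable when they are never larger. This paper is about the number of distance computations needed to have both properties.

### 1.1 Contractive Embeddings

Let $(S,d)$ be a metric space with $N$ objects. A map $F$ from $S$ into a space with distance $d'$ is *contractive* if $d'(F(x),F(y))\le d(x,y)$ for all $x,y$. Hjaltason and Samet [9, 10] examined this property for FastMap [6] and SparseMap [11]. They showed that FastMap is contractive on Euclidean data, where enough iterations preserve all distances, but that it can greatly expand distances on other metrics. They also showed how to make SparseMap contractive by computing more distances.

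They observed that FastMap could be repaired by dividing its output by a bound on its expansion. Since their bounds were very large, they judged such a repair impossible or impractical. This leaves two possibilities open. The divisor need not be a worst-case bound, as it could be established for the data at hand by computing a few more distances. Alternatively, a different method might be contractive on every metric and still do well on the inputs for which FastMap was designed.

### 1.2 Results

We call a procedure *safe* if, on every metric, its output is contractive with probability at least $2/3$. Let $c^*(k,m)$ be the best worst-case distortion that a safe procedure can achieve on finite subsets of $\mathbf R^k$ with $mN$ distance computations (Section 2.1 has the details). We show that, for an absolute constant $B$, $k\ge2$ and $k^B\le m\le 2^{k/B}$,

$$
\Omega\!\left(\Big(\frac{k}{\ln m}\Big)^{3/4}\right)\;\le\; c^*(k,m)\;\le\; O\!\left(\Big(\frac{k}{\ln m}\Big)^{3/4}\ln^{1/4}\frac{k}{\ln m}\right). \tag{1}
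$$

The lower bound (Theorem 1) limits every repair of FastMap, and every safe variant of SparseMap. On suitable sets of $2^{\Theta(k)}$ points, distortion $c$ costs $2^{\Omega(k/c^{4/3})}$ distance computations per object, up to a constant factor. Thus, even distortion $\sqrt k$ requires superpolynomially many. Without the requirement of safety, $O(k)$ per object suffice for distortion 1.

The upper bound (Theorems 3 and 4) shows that checking and rescaling FastMap is optimal, up to the last factor in (1). A related construction handles query objects outside $S$ (Theorem 2). We claim no bound on distortion for non-Euclidean inputs, and no bound on running time.

### 1.3 Bounds from the Triangle Inequality

For any object $p$, termed a *pivot*, $|d(x,p)-d(y,p)|$ is a lower bound on $d(x,y)$. Bounds of this kind have long been used in searching [16, 19]. The work closest to ours concerns their worst-case quality.

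Kleinberg, Slivkins and Wexler [13] studied the estimation of distances from common pivots, under the name *triangulation*. Slivkins [20] obtained near-exact estimates for all pairs, with a number of pivots per point that is logarithmic in $N$ and exponential in the doubling dimension. Krauthgamer [14] proved lower bounds showing that the logarithmic term is needed. Kerber and Nigmetov [12] studied the total number of distance computations needed to determine all distances approximately. As they note, net-trees [7] solve this problem at a cost per object that is again exponential in the dimension. Krauthgamer and Lee [15] analyzed nearest neighbor search in the black-box model. Finally, Cohen et al. [5] gave a contractive $L_1$ variant of FastMap for explicitly given graphs, which relies on shortest path computations in the graph.

Our concern is the range of budgets below exponential in the dimension. We know of no earlier determination of the distortion in this range. The tools that we take from other work are credited where they are used.

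### 1.4 Outline

Section 2 defines the model and explains informally where the exponent comes from. Section 3 proves the lower bound. Section 4 proves the upper bound and derives (1). Section 5 lists the questions that remain.

## 2 Safe Embedding Procedures

In this section, we fix the terminology (Section 2.1) and describe the tradeoff that underlies both proofs (Section 2.2).

### 2.1 Definitions

An *embedding procedure* is given $k$ and the names of the $N$ objects. It may evaluate $d$ on pairs of its choice, adaptively and using random bits. It outputs a map $F$ and a distance $d'$ on the range of $F$. There is no restriction on the target space or on other computation.

The procedure is *safe* if, for every metric $d$ on $S$, the output is contractive with probability at least $2/3$. It has *distortion at most $c$* on $(S,d)$ if, with probability at least $2/3$,

$$
d'(F(x),F(y))\ge d(x,y)/c\qquad\text{for all }x,y\in S .
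$$

For contractive maps this is the notion of distortion in [9]. It is deliberately not invariant under scaling. It says that a range query of radius $r$ admits no candidate farther away than $cr$.

We define $c^*(k,m)$ as the infimum of the values $c$ for which some safe procedure, on every input isometric to a finite subset of $\mathbf R^k$, computes at most $mN$ distances and has distortion at most $c$. We write $|\cdot|$ for the Euclidean norm.

### 2.2 The Source of the Exponent

The following account is informal and is not used in the proofs. Put $\kappa=\sqrt{k/\log m}$, and consider two objects at distance 1. Suppose that their difference has a component of length $h<1$ along directions in which the data extends far. The rest of it lies in directions where the data has extent about 1.

If each object has only $m$ pivots, then most such pairs share no pivot closer than about $R=\kappa h$. A shared pivot reveals about $h/\kappa$ of the first component. It reveals about $1/(\kappa R)$ of the second, because it is far away and almost perpendicular to it. The two amounts are equal when $h=\kappa^{-1/2}$, and both are then $\kappa^{-3/2}=(k/\log m)^{-3/4}$. Section 3 constructs such data, and Section 4 shows that no data is much worse.

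## 3 Lower Bound

We construct a Euclidean data set (Section 3.1) in which many pairs can be moved very close together without violating the triangle inequality (Section 3.2). Each such change is unlikely to affect any given distance, so a procedure with a small budget cannot exclude it (Section 3.3).

Throughout this section, $m\ge1$, $j=\lceil\log_2(100m)\rceil$, and $n,\ell$ are integers with $n\ge4j$ and $\ell\ge64n$. In particular, $j\ge7$ and $n\ge28$. We put

$$
\gamma=2\sqrt{j/\ell}\le\tfrac18,\qquad g=12\sqrt{\gamma j/n}.
$$

### 3.1 The Data Set

Let $X=\{0,1\}^n$, with Hamming distance $H$. Two elements of $X$ are *neighbors* if their Hamming distance is exactly $j$. Each element has $M=\binom nj$ neighbors. We first attach an almost orthogonal vector to each element.

**Lemma 1** *There are unit vectors $w_u\in\{\pm\ell^{-1/2}\}^\ell$, for $u\in X$, such that:*

1. *$|\langle w_u,w_p\rangle|\le1/4$ whenever $u\ne p$.*
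2. *For all $u,p\in X$, at most $2\cdot2^{-j}M$ neighbors $y$ of $u$ have $|\langle w_y,w_p\rangle|>\gamma$.*

**Proof** Choose all signs independently and uniformly. For $y\ne p$, Hoeffding's inequality bounds the probability that $|\langle w_y,w_p\rangle|>t$ by $2e^{-\ell t^2/2}$. Hence the first property fails with probability at most $4^ne^{-2n}<1/2$.

For the second, fix $u$ and $p$, condition on $w_p$, and let $b=2^{-j}M$. The events $|\langle w_y,w_p\rangle|>\gamma$ for $y\ne p$ are independent, each with probability at most $2e^{-2j}$. By the Chernoff bound, the probability that at least $b$ of them occur among the neighbors of $u$ is at most

$$
\big(2eMe^{-2j}/b\big)^b=\big(2e\,(2/e^2)^j\big)^b\le2^{-b}.
$$

The quantity $2^{-i}\binom ni$ increases with $i$ for $i\le n/4$, so $b\ge n(n-1)/8\ge2n+2$. A union bound over the $4^n$ choices of $(u,p)$ gives failure probability at most $1/4$. Allowing for $y=p$, the count is at most $b+1\le2b$. ■

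Place $u\in X$ at the point $(\sqrt{\gamma/j}\,u,\;w_u/\sqrt2)$ of $\mathbf R^{n+\ell}$. The Euclidean distance $d$ then satisfies

$$
d(u,p)^2=\frac\gamma j\,H(u,p)+1-\langle w_u,w_p\rangle. \tag{2}
$$

We use three consequences of (2):

- The function $d^2$ satisfies the triangle inequality, since it is a positive combination of two Hamming distances.
- Distinct objects have $d^2\ge3/4$.
- Neighbors have $d^2\le\gamma+5/4\le3/2$.

### 3.2 Collapsing a Pair of Neighbors

For $u,p\in X$, let $Y(u,p)$ be the set of neighbors $y$ of $u$ such that

$$
H(y,p)\le H(u,p)\le n/16\qquad\text{or}\qquad|\langle w_y,w_p\rangle|>\gamma .
$$

These are the only neighbors whose collapse with $u$ will be allowed to change $d(u,p)$. There are few of them. The reason, familiar from lower bounds for hashing [17], is that a random step in the cube tends to lead away from any nearby point.

**Lemma 2** *For all $u,p\in X$, we have $|Y(u,p)|\le3\cdot2^{-j}M$.*

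**Proof** Lemma 1 accounts for the second condition. For the first, suppose that $H(u,p)\le n/16$, and obtain $y$ by flipping $j$ distinct random coordinates of $u$. To have $H(y,p)\le H(u,p)$, at least half of the flips must be among the coordinates where $u$ and $p$ differ. A union bound over subsets of the flips bounds this probability by $2^j\,16^{-j/2}=2^{-j}$. ■

Given neighbors $x$ and $y$, define a symmetric function $d_{xy}$ as follows. Put $d_{xy}(x,y)=g$. For each $p\notin\{x,y\}$, apply the first of these rules that fits:

1. If $y\in Y(x,p)$, replace $d(x,p)$ by $d(y,p)$.
2. If $x\in Y(y,p)$, replace $d(y,p)$ by $d(x,p)$.
3. Otherwise, keep both distances.

All other distances are unchanged.

**Lemma 3** *If $g\le1$, then $d_{xy}$ is a metric on $X$.*

**Proof** First consider a triangle $\{x,y,p\}$. Its two sides at $p$ have total length at least $\sqrt3>g$, so it suffices to show that they differ by at most $g$. Under rules 1 and 2 they are equal. Under rule 3, both $|\langle w_x,w_p\rangle|$ and $|\langle w_y,w_p\rangle|$ are at most $\gamma$, and the larger of $H(x,p)$ and $H(y,p)$ exceeds $n/16$. Also, $|H(x,p)-H(y,p)|\le j$. Thus (2) gives

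$$
|d(x,p)-d(y,p)|=\frac{|d(x,p)^2-d(y,p)^2|}{d(x,p)+d(y,p)}\le\frac{3\gamma}{\sqrt{\gamma n/(16j)}}=g .
$$

Next, consider a triangle formed by one of $x,y$ and two other objects $p,p'$. Its sides are $d(u,p)$, $d(u',p')$ and $d(p,p')$ for some $u,u'\in\{x,y\}$. If $u=u'$, these are the sides of a triangle under $d$. Otherwise, together with $d(x,y)$, they are the sides of a quadrilateral under $d$. Call the three lengths $a_1,a_2,a_3$, in any order. The triangle inequality for $d^2$ yields

$$
a_1^2\le a_2^2+a_3^2+\tfrac32\le(a_2+a_3)^2,
$$

since $a_2a_3\ge3/4$. All remaining triangles are unchanged. ■

### 3.3 Hiding the Collapse

**Theorem 1** *Let $m\ge1$ and $j=\lceil\log_2(100m)\rceil$. Let $n,k,N$ be integers with $n\ge4j$, $k\ge65n+1$ and $N\ge2^n$, and put $\ell=k-n-1$. There is a set $S$ of $N$ points in $\mathbf R^k$ with the following property. If a safe procedure computes at most $mN$ distances on $S$ and has distortion at most $c$ on $S$, then*

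$$
c\;\ge\;\frac1{20}\Big(\frac\ell j\Big)^{1/4}\Big(\frac nj\Big)^{1/2}.
$$

**Proof** The right side is less than $\sqrt3/(2g)$, so we prove $c\ge\sqrt3/(2g)$. With positive probability the output is both contractive and within the distortion bound, so $c\ge1$. We may therefore assume that $g\le1$.

Let $S$ consist of $\lfloor N/2^n\rfloor$ full copies of $X$ and at most one partial copy. Translate the copies by distinct multiples of a large number $T$ along the last coordinate axis. For neighbors $x,y$ in a full copy, define $d_{xy}$ on $S$ by changing distances inside that copy only.

This is still a metric. Only triangles with two vertices $u,u'$ in the copy and one vertex $p$ outside it need to be checked. For these, $|d(u,p)-d(u',p)|\le\operatorname{diam}(X)^2/(2T)$ and $d(u,p)+d(u',p)\ge2T$. When $T$ is large, $d_{xy}(u,u')$ lies between these two bounds.

Choose $x$ uniformly from the full copies, which contain at least $N/2$ objects. Choose $y$ uniformly among its neighbors in the same copy. Then $(x,y)$ and $(y,x)$ have the same distribution. The distance of a fixed pair $\{u,p\}$ within a copy can change only if

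$$
x=u\text{ and }y\in Y(u,p),\qquad\text{or}\qquad y=u\text{ and }x\in Y(u,p),
$$

or if one of these holds with $u$ and $p$ exchanged. This includes the pair $\{x,y\}$ itself, since $\langle w_y,w_y\rangle=1>\gamma$. By Lemma 2, each fixed distance changes with probability at most

$$
4\cdot\frac2N\cdot3\cdot2^{-j}=\frac{24\cdot2^{-j}}N .
$$

Fix the random bits of the procedure and run it on $d$. The probability over $(x,y)$ that it evaluates a pair on which $d$ and $d_{xy}$ differ is at most $24m\,2^{-j}\le0.24$. By averaging, there is a fixed pair $(x,y)$ for which the runs on $d$ and on $d_{xy}$ are identical with probability at least $0.76$ over the random bits.

Since $0.24+1/3+1/3<1$, there is a choice of random bits for which the two runs are identical, the output is contractive for $d_{xy}$, and it satisfies the distortion bound for $d$. For this output,

$$
\frac{\sqrt3}{2c}\le\frac{d(x,y)}c\le d'(F(x),F(y))\le d_{xy}(x,y)=g .
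$$

Hence $c\ge\sqrt3/(2g)$. ■

Taking $n=\lfloor(k-1)/65\rfloor$ for large $k$, we find that either $j>n/4$ or $c=\Omega((k/j)^{3/4})$. In both cases $j=\Omega(k/c^{4/3})$, which is the cost stated in Section 1.2.

## 4 Upper Bound

We now show how to choose a few pairs of points in $\mathbf R^k$ whose distances force all other distances to be large. Each cluster of points receives two sets of pivots (Sections 4.1 and 4.2). For any pair, either one of these pivots gives a good lower bound, or the pair is reasonably likely to stay together when the cluster is split. This yields a tree of pivots (Section 4.3). We then remove the dependence on the number and spread of the points (Section 4.4) and apply the result to FastMap (Section 4.5).

Throughout this section, $k\ge3$ and $\ln k\le L\le k/4$. We put

$$
\rho=k/L,\qquad K=7\sqrt{\rho\ln\rho},\qquad\bar c=23\,\rho^{3/4}(\ln\rho)^{1/4}.
$$

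Note that $\bar c^{\,2}\ge72K\rho$, that $\bar c\le23k$, and that every fixed power of $k$ is $e^{O(L)}$. All implied constants are absolute.

### 4.1 Pivots That Measure Width

The first set of pivots comes from Barvinok's method of approximating convex bodies [2]. We use Lemma 3.1 of that paper: every compact set in $\mathbf R^D$ has a subset of at most $4D$ points on which the maximum absolute value of each linear function is at least $1/(3\sqrt D)$ times its maximum absolute value on the whole set. The lifting in the next proof is also his.

**Lemma 4** *Every nonempty finite set $C\subset\mathbf R^k$ has a subset $P_1$ of $e^{O(L)}$ points such that $\max_C|\varphi|\le K\max_{P_1}|\varphi|$ for every affine function $\varphi$.*

**Proof** Let $t=\lceil L/\ln\rho\rceil\le k$ and $D=\binom{k+t}t$. Map each point to the vector of its $D$ monomials of degree at most $t$, and apply the cited lemma to the image of $C$. Since $\varphi^t$ is a linear function of this vector, we obtain at most $4D$ points with $\max_C|\varphi|\le(3\sqrt D)^{1/t}\max_{P_1}|\varphi|$.

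Now $D^{1/t}\le2ek/t\le2e\rho\ln\rho$, so $(3\sqrt D)^{1/t}\le K$. Since $\rho\ge4$, we also have $2e\rho\ln\rho\le\rho^3$. Hence $D\le\rho^{3t}\le e^{3L}\rho^3=e^{O(L)}$. ■

### 4.2 Pivots That Control Splitting

We split a cluster with randomly placed translates of a convex body, as in ball partitioning [1, 4]. Naor [18] showed the value of choosing an auxiliary body for this purpose, and expressed the separation probability through its projections. Here the body is the polar of the set of differences of the data points. Each of its facets thus corresponds to a pair of data points, which can serve as pivots.

**Lemma 5** *Let $C\subset\mathbf R^k$ be nonempty and finite with diameter at most $R$, where $R>0$, and let $0<\varepsilon<1/2$. There are a set $P_2\subseteq C$ of $O((k/\varepsilon)\log(k/\varepsilon))$ points and a random labeling $h$ of $\mathbf R^k$ such that:*

1. *Points of $C$ with the same label are at distance at most $R/2$.*
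2. *Let $x,q\in\mathbf R^k$, $v=q-x$ and $0<s<1$. Suppose that $\langle v,p-p'\rangle\le sR^2/8$ for all $p,p'\in P_2$. If $\omega=(1-s)^k-8k\varepsilon|v|/R$ is positive, then $\Pr[h(x)=h(q)]\ge\omega^2$.*

**Proof** If $C$ is a single point, use a constant labeling. Otherwise, let

$$
A=\{8(p-p')/R^2: p,p'\in C\}.
$$

The label of a point will depend only on its orthogonal projection on the span of $A$. Projection preserves inner products with elements of $A$, and lowering $|v|$ or the dimension only increases $\omega$. Thus we may assume that $A$ spans $\mathbf R^k$. Then

$$
W=\{u:\langle u,a\rangle\le1\text{ for all }a\in A\}
$$

is a bounded symmetric polytope. Let $A_0\subseteq A$ consist of those $a$ for which $W_a=\{u\in W:\langle u,a\rangle=1\}$ is a facet. The cones from the origin over the facets subdivide $W$, so

$$
\mu(a)=\frac{\operatorname{vol}_{k-1}(W_a)}{k\,|a|\operatorname{vol}(W)}
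$$

is a probability distribution on $A_0$.

By the $\varepsilon$-net theorem [8], some subset $A_1\subseteq A_0$ of size $O((k/\varepsilon)\log(k/\varepsilon))$ meets every open halfspace of $\mu$-measure greater than $\varepsilon$. For each $a\in A_1$, put into $P_2$ two points $p,p'\in C$ with $a=8(p-p')/R^2$.

To define $h$, take a Poisson process of unit intensity on $\mathbf R^k\times[0,\infty)$, and regard its points as centers with arrival times. Label $z$ by the earliest center $\zeta$ with $z\in\zeta+W$. If $p,p'\in C$ have the same label, then $p-p'\in2W$. Taking the inner product with $8(p-p')/R^2\in A$ gives $|p-p'|^2\le R^2/4$. This proves the first claim.

For the second, let $\eta$ be the fraction of the volume of $W$ occupied by points $u$ with $u+v\in W$. The labels of $x$ and $q$ agree exactly when the earliest center in $(x+W)\cup(q+W)$ lies in both sets. This has probability $\eta/(2-\eta)\ge\eta^2$. It remains to show that $\eta\ge\omega$.

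Let $u\in(1-s)W$ and suppose that $u+v\notin W$. For $a\in A_0$, consider the affine function

$$
\tau\mapsto\langle u+\tau v,a\rangle-(1-s+\tau s).
$$

All of these functions are nonpositive at $\tau=0$, and at least one is positive at $\tau=1$. Among the latter, choose one whose zero comes first. Its slope $\langle v,a\rangle-s$ is positive, and at its zero we have $u+\tau v\in(1-s+\tau s)W_a$. Thus $u$ belongs to

$$
E_a=\bigcup_{0\le\tau\le1}\big((1-s+\tau s)W_a-\tau v\big)
$$

for some $a\in A_0$ with $\langle v,a\rangle>s$.

The sets in this union lie in distinct parallel hyperplanes, which fill a slab of thickness $(\langle v,a\rangle-s)/|a|$. Each set has $(k-1)$-dimensional volume at most that of $W_a$. Since $|a|\le8/R$, it follows that

$$
\frac{\operatorname{vol}(E_a)}{\operatorname{vol}(W)}\le k\,\mu(a)\,(\langle v,a\rangle-s)\le\frac{8k|v|}R\,\mu(a).
$$

By hypothesis, the halfspace $\{a:\langle v,a\rangle>s\}$ misses $A_1$, so its measure is at most $\varepsilon$. Subtracting the volumes of these sets $E_a$ from that of $(1-s)W$ gives $\eta\ge\omega$. ■

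### 4.3 Pivot Trees

For a cluster $C$ with diameter at most $R$, take $P_1$ from Lemma 4, and take $P_2$ and $h$ from Lemma 5 with $\varepsilon=e^{-3L}/\bar c$. The *pivots of $C$* are the $e^{O(L)}$ points of $P_1\cup P_2$. We say that a point $p$ *resolves* the pair $x,q$ if

$$
\big||p-x|-|p-q|\big|\ge|x-q|/\bar c .
$$

The next lemma combines the two sets of pivots. Notice that $q$ need not belong to the cluster.

**Lemma 6** *Let $x\in C$ and $q\in\mathbf R^k\setminus\{x\}$. Put $g=|x-q|/\bar c$ and $\sigma=24kg/R$. If no pivot of $C$ resolves $x,q$, then $\sigma\le L$ and $\Pr[h(x)=h(q)]\ge e^{-6\sigma}$.*

**Proof** The function $\varphi(p)=|p-x|^2-|p-q|^2$ is affine, with gradient $2v$, where $v=q-x$. Every pivot $p$ has $|p-x|\le R$ and $\big||p-x|-|p-q|\big|<g$. Hence $|\varphi(p)|\le g(2R+g)$.

On the other hand, $|\varphi(x)|=\bar c^{\,2}g^2$ and $x\in C$. Lemma 4 therefore gives $\bar c^{\,2}g\le K(2R+g)$. Since $\bar c^{\,2}>3K$, this forces $g\le R$. It follows that $\bar c^{\,2}g\le3KR$, and so

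$$
\sigma\le72Kk/\bar c^{\,2}\le L .
$$

For any two pivots $p,p'$,

$$
\langle v,p-p'\rangle=\tfrac12\big(\varphi(p)-\varphi(p')\big)\le3gR .
$$

Thus Lemma 5 applies with $s=24g/R=\sigma/k\le1/4$. We have $(1-s)^k\ge e^{-2\sigma}$, and

$$
\frac{8k\varepsilon|v|}R=\frac{\sigma e^{-3L}}3\le e^{-3\sigma}(e^\sigma-1)=e^{-2\sigma}-e^{-3\sigma}.
$$

Hence $\omega\ge e^{-3\sigma}$, as required. ■

The *spread* of a finite set is the ratio of its largest to its smallest positive distance.

**Theorem 2** *Let $X\subset\mathbf R^k$ have $N\ge2$ points and spread $\Phi$, and let $0<\delta<1$. There is a random assignment of a list $\Pi(z)\subseteq X$ of at most $e^{O(L)}\log(N/\delta)\log(2\Phi)$ pivots to every $z\in\mathbf R^k$ with the following property. For each fixed $q\in\mathbf R^k$, with probability at least $1-\delta$, every pair $x,q$ with $x\in X\setminus\{q\}$ is resolved by a pivot in $\Pi(x)\cap\Pi(q)$.*

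**Proof** Build a random tree whose root is the cluster $X$. At depth $i$, use the diameter bound $R_i=2^{-i}\operatorname{diam}(X)$. A cluster with one point is a leaf, and that point is its pivot. The children of any other cluster are its nonempty label classes, under a fresh labeling. By Lemma 5, the diameter bounds are respected, so the depth is at most $\log_2\Phi+1$.

A point $z$ descends from the root by following its labels. It stops at a leaf, or when no child has its label. It collects the pivots of all the clusters that it visits.

Fix $x\in X$ and $q\ne x$, and let $\sigma_i=24k|x-q|/(\bar cR_i)$. Suppose that both points reach the same cluster at depth $i$. We claim that they then collect a common resolving pivot with conditional probability at least

$$
\exp\Big(-6\sum_{i'\ge i,\ \sigma_{i'}\le L}\sigma_{i'}\Big).
$$

If the cluster has a resolving pivot, there is nothing to prove. This covers the leaves, since $x$ itself resolves the pair. Otherwise, by Lemma 6, $\sigma_i\le L$ and the two points move to the same child with probability at least $e^{-6\sigma_i}$. The claim follows by downward induction on $i$.

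The values $\sigma_i$ double at each step, so the sum is at most $2L$. Thus one tree succeeds with probability at least $e^{-12L}$. Let $\Pi(z)$ be the set of pivots that $z$ collects in $\lceil e^{12L}\ln(N/\delta)\rceil$ independent trees, and take a union bound over $x$. ■

Theorem 2 gives a filter for query objects. Build the lists from the FastMap coordinates of $S$, and locate $q$ with the $O(k)$ distance computations that FastMap requires. Then use

$$
\max_{p\in\Pi(x)\cap\Pi(q)}|d(x,p)-d(q,p)|
$$

in place of $d(x,q)$. In every metric this is a lower bound on $d(x,q)$, so there are no false dismissals. If $S\cup\{q\}$ is isometric to a subset of $\mathbf R^k$, it is at least $d(x,q)/\bar c$ for all $x$, with probability at least $1-\delta$. Here we use the fact that the labels depend only on the projection of $q$ on the affine hull of the data, which is what FastMap computes.

### 4.4 A Linear Number of Distances

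For pairs within the data set, the factors $\log N$ and $\log\Phi$ can be removed from the average cost. We use a standard hierarchy of nets (see, e.g., [7]) and Chan's shifted grids [3].

**Theorem 3** *For every set $X$ of $N$ points in $\mathbf R^k$, there is a graph $G$ on $X$ with at most $e^{O(L)}N$ edges that has the following property. Every metric $d$ on $X$ that equals the Euclidean distance on the edges of $G$ satisfies $d(x,y)\ge|x-y|/(2\bar c)$ for all $x,y\in X$.*

**Proof** Assume that $N\ge2$, and scale $X$ so that its smallest distance is 1. Let $X_0=X$, and let $X_{i+1}$ be a maximal subset of $X_i$ with pairwise distances at least $2^{i+1}$. Join each point of $X_i\setminus X_{i+1}$ to a point of $X_{i+1}$ at distance less than $2^{i+1}$. This uses fewer than $N$ edges. Each $x$ is now connected to a representative $x_i\in X_i$ by a path of length less than $2^{i+1}$, with $x_0=x$.

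At level $i$, put $b=64\bar c\,2^i$. Take the $k+1$ grids of half-open cubes of side $(k+1)b$, shifted by $tb(1,\dots,1)$ for $t=0,\dots,k$. Two points at distance less than $b$ share a cell in one of these grids, because each coordinate separates them in at most one grid. Every cell has diameter at most $\Phi2^i$, where $\Phi=64\bar c\,(k+1)\sqrt k=k^{O(1)}$.

The points of $X_i$ in one cell have spread at most $\Phi$. By comparing volumes, there are at most $(2\Phi+1)^k$ of them. If there are at least two, apply Theorem 2 to them, with $\delta$ equal to half the reciprocal of their number. A union bound shows that there are lists of size $e^{O(L)}$ that resolve every pair among these points. Join each point to the other points on its list. This completes $G$.

To count the edges, let $n_i$ be the number of points of $X_i$ that have another point of $X_i$ within distance $\Phi2^i$. Level $i$ contributes at most $e^{O(L)}n_i$ edges. Let $\lambda$ be the least integer with $2^\lambda>2\Phi$. A point counted by $n_i$ that belongs to $X_{i+\lambda}$ has a point of $X_i\setminus X_{i+\lambda}$ within distance $\Phi2^i$. No two points of $X_{i+\lambda}$ can share such a partner. Hence

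$$
n_i\le2\big(|X_i|-|X_{i+\lambda}|\big),\qquad\text{and so}\qquad\sum_in_i\le2\lambda N .
$$

Since $\lambda=O(\log k)$, the graph has $e^{O(L)}N$ edges.

Finally, let $r=|x-y|>0$. Let $i$ be the largest nonnegative integer with $2^i\le r/(16\bar c)$, or let $i=0$ if there is none. In both cases $r<32\bar c\,2^i$, and the paths from $x$ to $x_i$ and from $y$ to $y_i$ each have length at most $r/(8\bar c)$. Therefore $3r/4\le|x_i-y_i|\le2r<64\bar c\,2^i$.

Thus $x_i$ and $y_i$ share a cell at level $i$, and some pivot on both of their lists resolves them. The triangle inequality for $d$ gives $d(x_i,y_i)\ge3r/(4\bar c)$. Subtracting the lengths of the two paths, we obtain

$$
d(x,y)\ge\frac{3r}{4\bar c}-2\cdot\frac r{8\bar c}=\frac r{2\bar c}.
$$

This is the required bound. ■

Exact agreement on the edges is not essential. If the relative error on each edge is at most $1/(16\bar c\,\Phi)$, an inverse polynomial in $k$, then the pivot bound loses at most $r/(8\bar c)$, and so do the two paths together. The conclusion then holds with $4\bar c$ in place of $2\bar c$.

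### 4.5 A Contractive FastMap

The procedure has three steps.

1. Run $k$ iterations of FastMap, using $O(kN)$ distance computations. If the squared distance between the two chosen pivot objects is ever nonpositive, stop and set the remaining coordinates to zero. Call the resulting map $F$.
2. If $F$ is injective, choose a graph $G$ for $F(S)$ as in Theorem 3, and evaluate $d$ on its edges.
3. If $F$ is injective and $d(x,y)=|F(x)-F(y)|$ on every edge, output $F/(2\bar c)$. Otherwise, output the one-coordinate map $x\mapsto d(x,p)$ for any fixed object $p$.

The procedure can be made deterministic, since the choice of $G$ depends only on $F(S)$. It computes $e^{O(L)}N$ distances. Its output is always contractive, by Theorem 3 in the first case of step 3 and by the triangle inequality in the second.

Suppose that the input is isometric to a subset of $\mathbf R^k$. Each iteration of FastMap then projects along a nonzero difference of two remaining points, which lowers the affine dimension by one. FastMap stops early only when all the projected points coincide. Hence $F$ is an isometry (see also [9, Section 6.2.1]), the check succeeds, and the distortion is $2\bar c$. Together with Section 3, this gives our main result.

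**Theorem 4** *There is an absolute constant $B$ such that (1) holds whenever $k\ge2$ and $k^B\le m\le2^{k/B}$. The upper bound is attained by a deterministic procedure whose output lies in $\mathbf R^k$ and is contractive on every metric.*

**Proof** Let $B_0\ge1$ be a constant such that the procedure above computes at most $e^{B_0L}N$ distances. Take $B\ge B_0$ sufficiently large. The hypothesis implies that $k\ge B^2$, and the value $L=(\ln m)/B_0$ satisfies $\ln k\le L\le k/4$. The distortion $2\bar c$ is then the upper bound in (1).

For the lower bound, apply Theorem 1 with $n=\lfloor(k-1)/65\rfloor$ and $N=2^n$. For large $B$, we have $j\le k/B+8\le n/4$. Also, $j=O(\ln m)$, and both $n$ and $\ell$ are $\Omega(k)$. ■

## 5 Concluding Remarks

We have determined, up to the fourth root of a logarithm and for budgets from a fixed polynomial to a small exponential in $k$, how accurate a black-box embedding can be on $k$-dimensional Euclidean data if it must be contractive on every metric. Rescaling FastMap, as suggested and set aside in [9], turns out to be nearly optimal once the scale is established by a suitable set of additional distances. The loss that remains is of order $k^{3/4}$ for polynomial budgets, apart from logarithmic factors, and no other safe method avoids it in the worst case.

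The following questions remain open:

1. Is the factor $\ln^{1/4}(k/\ln m)$ in (1) necessary? It enters our proof only through the constant $K$ of Lemma 4.
2. What is the best distortion when $m$ is close to the $O(k)$ cost of FastMap itself? Theorem 1 applies in this range, but our upper bound needs a larger polynomial.
3. What happens when $N$ is subexponential in $k$? Theorem 1 then gives $\Omega\big((k/\log m)^{1/4}(\log N/\log m)^{1/2}\big)$, provided that $m\ge2$ and $\log N$ is at least a sufficiently large multiple of $\log m$. We have no matching upper bound.
4. Can the pivots be found efficiently, and with constants small enough for practical use? We have counted only distance computations, and have not tried to optimize $B$.
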